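# Nonconvergence of regularized Gauss-Seidel methods without Lipschitz gradients: convex semi-algebraic counterexamples and sharp Hölder-Łojasiewicz thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract** Bounded sequences of the proximally regularized Gauss-Seidel method are known to converge when the objective is a Kurdyka-Łojasiewicz (KL) function and the coupling term has a locally Lipschitz gradient. We show that no weaker modulus of continuity suffices, even under convexity. For every concave modulus $\omega$ with $\omega(t)/t\to\infty$ as $t\downarrow0$, we construct a convex coercive KL function of class $C^{1,\omega}$ on $\mathbb R^2\times\mathbb R^4$ for which the exact method, with scalar parameters, fails to converge from a nonempty open set of starting points. For Hölder moduli the function can be taken semi-algebraic. For couplings of class $C^{1,\alpha}$, $0<\alpha<1$, we also determine exactly which Łojasiewicz exponents $\theta$ guarantee the convergence of bounded sequences. The condition is $\theta<2\alpha/(1+\alpha)$ for convex problems and for the exact two-block method. It is $\theta<\alpha$ for nonconvex problems with at least three blocks or with relative errors. When errors are allowed, the nonsmooth terms are assumed continuous on their domains.

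**Mathematics Subject Classification:** 49M27, 65K05, 90C25, 90C26.

**Keywords:** Gauss-Seidel method, proximal alternating minimization, Kurdyka-Łojasiewicz inequality, Hölder gradient, semi-algebraic optimization, relative error, counterexamples.

## 1 Introduction

Let $p\ge2$. We consider the minimization over $\mathbb R^{n_1}\times\dots\times\mathbb R^{n_p}$ of
$$f(x)=Q(x_1,\dots,x_p)+\sum_{j=1}^p f_j(x_j),$$
where the *coupling* $Q$ is $C^1$ and each $f_j$ is proper and lower semicontinuous. The regularized Gauss-Seidel method starts from $x^0\in\operatorname{dom}f$ and computes, for $j=1,\dots,p$ in turn,
$$x_j^{k+1}\in\operatorname*{argmin}_u\Big\{f(x_1^{k+1},\dots,x_{j-1}^{k+1},u,x_{j+1}^k,\dots,x_p^k)+\tfrac12\langle B_j^k(u-x_j^k),u-x_j^k\rangle\Big\}.\tag{1}$$
The matrices $B_j^k$ are symmetric, with eigenvalues in a fixed interval $[\underline\beta,\overline\beta]\subset(0,\infty)$. We speak of *scalar parameters* when $B_j^k=\beta_j^kI$.

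The method goes back to Auslender [4]. For a $C^1$ coupling and convex constraints, its cluster points are critical [11]. Convergence of bounded sequences for KL functions was proved for two blocks in [2]. Attouch, Bolte and Svaiter [3, Theorem 6.2] treated any number of blocks and allowed relative errors. Both theorems assume that $\nabla Q$ is locally Lipschitz, as do those of [8, 16] for related block methods. See [6] for recent work on rates.

One could expect this assumption to be technical. No Lipschitz constant appears in (1). Bounded gradient curves of tame $C^1$ functions have finite length [12], and the Łojasiewicz argument for line-search methods uses no Lipschitz constant [1]. Convex forward-backward splitting with line search also converges without one [5].

The classical counterexamples do not decide the question. Powell's cycles [14], and the smooth convex example of Bolte and Pauwels [7], concern the method *without* regularization. The latter is built by interpolating infinitely many level sets. The spiraling gradient curve of Palis and de Melo [13] comes from a function that is not KL. We know of no earlier example in which (1) produces a bounded nonconvergent sequence for a $C^1$ semi-algebraic function.

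This article establishes the following facts.

– The Lipschitz condition in [3, Theorem 6.2] cannot be replaced by any weaker concave modulus of continuity. This is so even for two blocks, exact steps, $f_j=0$, and a convex coercive coupling.

– For each $\alpha\in(0,1)$, such a counterexample can be chosen semi-algebraic and of class $C^{1,\alpha}$.

– For $Q\in C^{1,\alpha}$ and $f$ with Łojasiewicz exponent $\theta$, convergence of all bounded sequences is guaranteed *if and only if* the condition in the following table holds. In the last column the $f_j$ are assumed continuous on their domains.

| Class of problems | Exact steps | Relative errors |
|---|---|---|
| $Q$ and all $f_j$ convex, $p\ge2$ | $\theta<\frac{2\alpha}{1+\alpha}$ | $\theta<\frac{2\alpha}{1+\alpha}$ |
| general, $p=2$ | $\theta<\frac{2\alpha}{1+\alpha}$ | $\theta<\alpha$ |
| general, $p\ge3$ | $\theta<\alpha$ | $\theta<\alpha$ |

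At $\alpha=1$ every entry reads $\theta<1$. The two extensions made in [3], more blocks and inexact steps, therefore cost nothing in the Lipschitz case. For $\alpha<1$, each of them strictly lowers the threshold for nonconvex problems.

Section 2 proves that the conditions are sufficient. The condition $\theta<\alpha$ comes from a routine adaptation of [3], while the larger threshold needs sharper estimates.

Section 3 contains the convex counterexample. A stiff coupling slows down some variables much more than others, so that the method behaves like a gradient flow in a degenerating metric. For horizontal gradient flows of polynomials, such degeneracy is known to allow accumulation on a closed curve [10]. Here the proximal metric is Euclidean, and the degeneracy is created by the convex objective itself.

Section 4 treats the threshold $\theta=\alpha$. It combines the spiral of [13] with a mechanism in the spirit of [14]: the large part of the gradient never lies in the block being updated.

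## 2 A convergence result for Hölder couplings

The letters $c,C$ denote positive constants whose values may change from line to line.

### 2.1 Some definitions

We write $\partial f$ for the limiting subdifferential and call $x$ *critical* if $0\in\partial f(x)$. We use two standard facts [15]. First,
$$\partial f(x)=\nabla Q(x)+\partial f_1(x_1)\times\dots\times\partial f_p(x_p).$$
Second, if $y^k\to y$, $f(y^k)\to f(y)$ and $\operatorname{dist}(0,\partial f(y^k))\to0$, then $y$ is critical.

**Definition 2.1.** (a) The function $f$ is a *KL function* if for each critical point $x^*$ there are $\eta>0$ and a continuous concave function $\varphi$ on $[0,\eta)$, with $\varphi(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that
$$\varphi'(f(x)-f(x^*))\operatorname{dist}(0,\partial f(x))\ge1$$
for all $x$ near $x^*$ with $f(x^*)<f(x)<f(x^*)+\eta$. At noncritical points this property is automatic [3, Remark 2.5].

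(b) It has *Łojasiewicz exponent* $\theta\in[0,1)$ if one can always take $\varphi(s)=Cs^{1-\theta}$. It then has every larger exponent in $[0,1)$ as well.

(c) A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ vanishing exactly at $0$. We write $Q\in C^{1,\omega}$ if on each bounded set $\|\nabla Q(x)-\nabla Q(y)\|\le C\omega(\|x-y\|)$. For $\omega(t)=t^\alpha$ we write $C^{1,\alpha}$.

Put $x^{k,j}=(x_1^{k+1},\dots,x_j^{k+1},x_{j+1}^k,\dots,x_p^k)$, so that $x^{k,0}=x^k$ and $x^{k,p}=x^{k+1}$. A sequence generated by (1) is called *exact*. A sequence with $x^0\in\operatorname{dom}f$ is called *inexact* if there are $c_1,c_2>0$ and vectors $v_j^{k+1}\in\partial f_j(x_j^{k+1})$ such that, for all $k$ and $j$,
$$f(x^{k,j})+c_1\|x_j^{k+1}-x_j^k\|^2\le f(x^{k,j-1}),\tag{2}$$
$$\|v_j^{k+1}+\nabla_jQ(x^{k,j})\|\le c_2\|x_j^{k+1}-x_j^k\|.\tag{3}$$
This is Algorithm 4 of [3]. Exact sequences satisfy (2) and (3) with $c_1=\underline\beta/2$ and $c_2=\overline\beta$.

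### 2.2 Subgradient estimates

Let $(x^k)$ be a bounded sequence satisfying (2) and (3), and put $\delta_k=f(x^k)-f(x^{k+1})$. Since $f$ is bounded below on bounded sets, $f(x^k)$ decreases to a finite limit $f_\infty$, and
$$c_1\|x^{k+1}-x^k\|^2\le\delta_k\to0.\tag{4}$$
We single out two situations:

**S1.** The functions $Q,f_1,\dots,f_p$ are convex.

**S2.** The sequence is exact and $p=2$.

**Lemma 2.2.** *Let $Q\in C^{1,\alpha}$ with $0<\alpha<1$. Put $\kappa=\alpha/(1+\alpha)$ under* S1 *or* S2*, and $\kappa=\alpha/2$ otherwise. There are points $y^k$ with $\|y^k-x^k\|\to0$ such that, for large $k$,*
$$f(x^{k+1})\le f(y^k)\le f(x^k),\qquad\operatorname{dist}(0,\partial f(y^k))\le C\delta_k^\kappa.$$

*Proof.* By (3) and (4),
$$\operatorname{dist}(0,\partial f(x^{k+1}))\le C\delta_k^{1/2}+p\sum_{j=1}^p\|\nabla Q(x^{k,j})-\nabla Q(x^{k,j-1})\|.\tag{5}$$
The general case follows with $y^k=x^{k+1}$.

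Assume S1. Let $L$ be a Hölder constant of $\nabla Q$ on a ball containing the unit neighborhood of all the $x^{k,j}$. Fix a large $k$ and an index $j$. Set $x=x^{k,j}$, $x'=x^{k,j-1}$ and
$$D(y)=Q(y)-Q(x)-\langle\nabla Q(x),y-x\rangle\ge0.$$
Convexity of $f_j$ and (3) give $f(x')-f(x)\ge D(x')-c_2\|x'-x\|^2$. Hence $D(x')\le C\delta_k$.

We now use the usual cocoercivity argument. Suppose $\xi=\nabla Q(x')-\nabla Q(x)\ne0$, and let $t=(\|\xi\|/2L)^{1/\alpha}$. Then $t\le\|x'-x\|\le1$, and
$$0\le D\big(x'-t\xi/\|\xi\|\big)\le D(x')-t\|\xi\|+Lt^{1+\alpha}=D(x')-\tfrac12t\|\xi\|.$$
Thus $\|\xi\|\le C\delta_k^{\alpha/(1+\alpha)}$, and (5) gives the result with $y^k=x^{k+1}$.

Assume S2. We perturb the second subproblem, in the manner of the smooth variational principle [9]. Put
$$G(u)=f(x_1^{k+1},u),\qquad d(u)=\langle B_2^k(u-x_2^k),u-x_2^k\rangle^{1/2}.$$
Since $x_2^{k+1}$ minimizes $G+d^2/2$, the function $G+d^2/2+d^{1+\alpha}$ is coercive and has a minimizer $\bar u$. Moreover,
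$$G(\bar u)+\tfrac12d(\bar u)^2\ge f(x^{k+1})+\tfrac12d(x_2^{k+1})^2.\tag{6}$$
Compare $\bar u$ with $x_2^k$ in the perturbed problem. This gives $G(\bar u)\le f(x^k)$ and, by (6), $d(\bar u)^{1+\alpha}\le\delta_k$. Comparing $\bar u$ with $x_2^{k+1}$ and using (6) gives $d(\bar u)\le d(x_2^{k+1})$. By (6) again, $G(\bar u)\ge f(x^{k+1})$.

Take $y^k=(x_1^{k+1},\bar u)$. The optimality condition at $\bar u$ provides an element of $\nabla_2Q(y^k)+\partial f_2(\bar u)$ of norm at most $Cd(\bar u)^\alpha$. By (3),
$$\|v_1^{k+1}+\nabla_1Q(y^k)\|\le C\delta_k^{1/2}+Cd(\bar u)^\alpha.$$
Both bounds are $O(\delta_k^{\alpha/(1+\alpha)})$. □

### 2.3 Convergence of bounded sequences

**Theorem 2.3** (Convergence below the thresholds)**.** *Let $Q\in C^{1,\alpha}$ with $0<\alpha<1$, and let $f$ have Łojasiewicz exponent $\theta$. Let $(x^k)$ be a bounded exact sequence, or a bounded inexact sequence with each $f_j$ continuous on its domain. Assume that $\theta<\alpha$, or that $\theta<2\alpha/(1+\alpha)$ and one of* S1, S2 *holds. Then $(x^k)$ has finite length and converges to a critical point of $f$.*

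*Proof.* Let $x^{k_m}\to\bar x$. We first check that $f(\bar x)=f_\infty$. Lower semicontinuity gives $\bar x\in\operatorname{dom}f$, which settles the inexact case. In the exact case, use $\bar x_j$ as a competitor in the subproblem defining $x_j^{k_m}$. By (4), $\limsup_m f_j(x_j^{k_m})\le f_j(\bar x_j)$, and the claim follows. Lemma 2.2 then shows that $\bar x$ is critical.

Put $r_k=f(x^k)-f_\infty$. If some $r_k$ vanishes, the sequence is eventually constant. Otherwise, cover the compact set of cluster points by finitely many neighborhoods as in Definition 2.1. For large $k$ we obtain
$$r_{k+1}^\theta\le(f(y^k)-f_\infty)^\theta\le C\operatorname{dist}(0,\partial f(y^k))\le C\delta_k^\kappa.$$
Thus $r_{k+1}^q\le C\sqrt{\delta_k}$, where $q=\theta/(2\kappa)<1$. If $r_{k+1}\ge r_k/2$, then
$$\sqrt{\delta_k}\le C\delta_kr_k^{-q}\le C(r_k^{1-q}-r_{k+1}^{1-q}).$$
If $r_{k+1}<r_k/2$, then $\sqrt{\delta_k}\le\sqrt{r_k}\le4(\sqrt{r_k}-\sqrt{r_{k+1}})$. Hence $\sum\sqrt{\delta_k}<\infty$, and (4) concludes the proof. □

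## 3 A convex counterexample

From now on all the $f_j$ vanish. We identify $\mathbb R^2$ with $\mathbb C$, keep the notation $\langle\cdot,\cdot\rangle$ for the real scalar product, and write $\hat u=u/|u|$ for $u\neq0$.

In this section the blocks are $x_1=a\in\mathbb C$ and $x_2=(b,z)\in\mathbb C^2$. A stiff term ties $a$ to $b$, so that both approach $0$ slowly. This leaves $z$ enough time to follow the direction $\hat b$. In turn, $z$ deflects the steps of $b$ sideways, which prevents $\hat b$ from settling.

### 3.1 A family of convex functions

For $0<\varepsilon\le1/100$, put $\gamma(z)=1+\varepsilon+\varepsilon|z|^2$ and
$$\nu(u,z)=\gamma(z)|u|-2\varepsilon\langle z,u\rangle.$$
For $u\ne0$ we have
$$\nu=|u|\big(1+\varepsilon|z-\hat u|^2\big),\qquad\nabla_u\nu=\gamma(z)\hat u-2\varepsilon z,\qquad\nabla_z\nu=2\varepsilon|u|(z-\hat u).\tag{7}$$
In particular $\langle\nabla_u\nu,u\rangle=\nu$. When $|z|\le4$,
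$$|u|\le\nu\le2|u|,\qquad|\nabla_u\nu-\hat u|\le25\varepsilon\le\tfrac14,\qquad|\nabla_z\nu|\le10\varepsilon|u|.\tag{8}$$

**Lemma 3.1.** *Let $\sigma>0$. For $\varepsilon$ small enough, $\nu^{1+\sigma}$ is convex on $\mathbb C\times\{|z|\le4\}$.*

*Proof.* The set $\{u=0\}$ has codimension two. By continuity, it suffices to prove convexity on segments avoiding it. We must show that $\nu''+\sigma\nu'^2/\nu\ge0$, where primes denote derivatives in a direction $(h,\zeta)$. By homogeneity, assume $|u|=1$, and write $h=(h_1+ih_2)u$ with $h_1,h_2$ real. Then
$$\nu''=\gamma(z)h_2^2+2\varepsilon|\zeta|^2+4\varepsilon\big(h_1\langle z,\zeta\rangle-\langle\zeta,h\rangle\big)\ge h_2^2+\varepsilon|\zeta|^2-100\varepsilon|h|^2.$$
By (8), $\nu\le2$ and $\nu'^2\ge\frac12h_1^2-\varepsilon^2(25|h|+10|\zeta|)^2$. Therefore
$$\nu''+\sigma\nu'^2/\nu\ge\tfrac\sigma4h_1^2+h_2^2-O(\varepsilon)|h|^2+\big(\varepsilon-O(\varepsilon^2)\big)|\zeta|^2,$$
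which is nonnegative for small $\varepsilon$. □

Let $\psi,g$ be continuous functions on $[0,\infty)$, positive on $(0,\infty)$, with the following properties.

**P1.** For some $\sigma>0$, both $\psi(t)/t^\sigma$ and $g(t)/t^\sigma$ are nondecreasing.

**P2.** $\psi(t)/t\to\infty$ as $t\downarrow0$.

**P3.** $g(t)\le\psi(t^2g(t))$ for all small $t>0$.

By P1, $\psi$ and $g$ are increasing bijections of $[0,\infty)$. Let $\Psi$ and $\Phi$ be their respective primitives vanishing at $0$. Fix $\varepsilon$ as in Lemma 3.1 and define
$$Q_0(a,b,z)=\Psi\big(\nu(b-a,iz)\big)+\Phi\big(\nu(b,z)\big).\tag{9}$$
This function is $C^1$ on $\mathbb C^3$, because $\psi(0)=g(0)=0$. By P1, $\Psi(t)$ and $\Phi(t)$ are convex nondecreasing functions of $t^{1+\sigma}$. Hence $Q_0$ is convex on $\{|z|\le4\}$.

To obtain global convexity, take a $C^2$ semi-algebraic function $\chi:\mathbb C^3\to[0,1]$, equal to $1$ on $\{\|x\|\le3\}$ and with support in $\{\|x\|<4\}$. Put
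$$Q(x)=\chi(x)Q_0(x)+M\,\Psi\big((\|x\|^2-4)_+\big).\tag{10}$$

**Lemma 3.2.** *For $M$ large enough, the following hold.*

(a) *$Q$ is convex, coercive and $C^1$. Its minimum value is $0$, attained exactly on $S=\{a=b=0,\ |z|\le2\}$.*

(b) *$Q$ is a KL function, with $\varphi(s)=C\big[\Psi^{-1}\big(\frac s{M+2}\big)+\Phi^{-1}\big(\frac s{M+2}\big)\big]$.*

(c) *If $\psi$ and $g$ admit a multiple of a modulus $\omega$ as a modulus of continuity on each bounded interval, then $Q\in C^{1,\omega}$.*

*Proof.* (a) Only convexity needs an argument. For $\|x\|,\|y\|<4$,
$$\chi(y)Q_0(y)\ge\chi(y)\big[Q_0(x)+\langle\nabla Q_0(x),y-x\rangle\big],$$
with equality at $y=x$. The Hessian in $y$ of the right-hand side is bounded uniformly in $x$ and $y$. So $\chi Q_0+\lambda\|\cdot\|^2$ is convex on this ball for some $\lambda>0$.

The function $\Psi(t)-\psi(1)t$ is convex and nondecreasing for $t\ge1$. If $M\psi(1)\ge\lambda$, it follows that $Q$ is locally convex on $\{5<\|x\|^2<16\}$. It is also locally convex on $\{\|x\|<3\}$ and outside the support of $\chi$. These three open sets cover the space.

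(b) The critical points form the set $S$. For $\operatorname{dist}(x,S)<1/2$ we have $Q=\Psi(t_1)+\Phi(t_2)+M\Psi(t_3)$, where
$$t_1=\nu(b-a,iz),\qquad t_2=\nu(b,z),\qquad t_3=(\|x\|^2-4)_+.$$
Differentiation in the direction $(a,b,0)$ gives $t_1\psi(t_1)+t_2g(t_2)\le\|\nabla Q\|$. By (8), $|\nabla_zQ_0|\le\|\nabla Q\|$. Now $\nabla_zQ=\nabla_zQ_0+2M\psi(t_3)z$, and $|z|\ge1$ when $t_3>0$. Hence $\psi(t_3)\le C\|\nabla Q\|$.

Using (8) in the expression of $\nabla_aQ$, and then in that of $\nabla_bQ$, we obtain
$$\psi(t_1)+g(t_2)+\psi(t_3)\le C\|\nabla Q\|.$$
One of $\Psi(t_1),\Phi(t_2),\Psi(t_3)$ is at least $Q/(M+2)$. Since $(\Psi^{-1})'=1/(\psi\circ\Psi^{-1})$ and $(\Phi^{-1})'=1/(g\circ\Phi^{-1})$, the KL inequality follows. The function $\varphi$ is concave because $\Psi$ and $\Phi$ are convex and increasing.

(c) Take two points $(u,z)$ and $(\tilde u,\tilde z)$ at distance $d$ in a bounded set, with $u,\tilde u\ne0$. By (7), $\|\nabla\nu(u,z)-\nabla\nu(\tilde u,\tilde z)\|\le C\min\{1,d/|u|\}$. The values of $\psi(\nu)\nabla\nu$ at these points therefore differ by at most
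$$C\omega(d)+C\omega(|u|)\min\{1,d/|u|\}\le C\omega(d),$$
by concavity and monotonicity of $\omega$. The estimate extends by continuity to all points, and it also applies to $g(\nu)\nabla\nu$. Thus $Q_0\in C^{1,\omega}$, and so is $\chi Q_0$. The gradient $2M\psi((\|x\|^2-4)_+)x$ of the last term in (10) has the same modulus. □

### 3.2 An abstract nonconvergence result

**Lemma 3.3.** *Assume* P1–P3 *and let $Q$ be as in Lemma 3.2. For every $\overline\beta>0$ there is an open set $U\subset\mathbb C^3$, of Lebesgue density one at the origin, with the following property. Every exact sequence starting in $U$, with scalar parameters in an interval $[\underline\beta,\overline\beta]\subset(0,\infty)$, is bounded and does not converge.*

*Proof.* Fix $A\ge1$. We prove the property for
$$U_A=\{|z|<1,\ Q_0<\eta,\ |b-a|<A|b|\},$$
where $\eta>0$ is small in terms of $A$ and $\overline\beta$. Near the origin, $U_A$ coincides with a cone whose density tends to $1$ as $A\to\infty$. So $U=\bigcup_AU_A$ will do.

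*Step 1: localization.* For small $\eta$, the set $E=\{|z|\le1,\ Q_0\le\eta\}$ lies in the open ball of radius $2$, where $Q=Q_0$. Consider a block update from a point of $E$, with $Q_0$ in place of $Q$. By (7), projecting $z$ onto the unit disc increases neither $Q_0$ nor the proximal term. This subproblem thus has a minimizer in $E$. That point is a local minimizer of the strongly convex subproblem for $Q$, hence its unique solution.

All the points $x^{k,j}$ therefore stay in $E$. Note that $|a|$ and $|b|$ are uniformly small on $E$ when $\eta$ is small.

*Step 2: size of the steps.* Put
$$u^k=b^k-a^k,\qquad v^k=b^k-a^{k+1},\qquad g_k=g(\nu(b^k,z^k)),\qquad\mu_k=|b^k|g_k.$$
Then $b^{k+1}-b^k=u^{k+1}-v^k$. Let $P(u,z)=\psi(\nu(u,iz))\nabla_u\nu(u,iz)$, with $P(0,z)=0$. The optimality conditions in $a$ and $b$ read
$$P(v^k,z^k)=\beta_1^k(u^k-v^k),\tag{11}$$
$$P(u^{k+1},z^{k+1})+g_{k+1}\nabla_u\nu(b^{k+1},z^{k+1})=\beta_2^k(v^k-u^{k+1}).\tag{12}$$
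The second term in (12) is understood to be zero if $b^{k+1}=0$. Take the scalar product of (11) with $v^k$, and of (12) with $u^{k+1}$. Since $\langle P(u,z),u\rangle\ge\psi(|u|)|u|$, we get
$$\psi(|v^k|)\le\overline\beta|u^k|,\qquad\psi(|u^{k+1}|)\le2g_{k+1}+\overline\beta|v^k|.\tag{13}$$
By P2, $\psi^{-1}(t)=o(t)$ as $t\downarrow0$. By P1 and P3,
$$\psi^{-1}(4g(t))\le4^{1/\sigma}\psi^{-1}(g(t))\le4^{1/\sigma}t^2g(t)$$
for small $t$. Put $C_0=4^{1+1/\sigma}$. For $\eta$ small, we have $C_0\mu_k\le1/8$ for all $k$, and (13) yields
$$|v^k|\le\frac{|u^k|}{8A},\qquad|u^{k+1}|\le C_0\mu_{k+1}|b^{k+1}|+|v^k|.\tag{14}$$

Suppose that $b^k\ne0$ and $|u^k|\le A|b^k|$, as is the case for $k=0$. Then (14) gives $|b^{k+1}-b^k|\le\frac18|b^{k+1}|+\frac14|b^k|$. Consequently
$$\tfrac23|b^k|\le|b^{k+1}|\le2|b^k|,\qquad|u^{k+1}|\le|b^{k+1}|.$$
By induction these inequalities hold for all $k$, and $b^k$ never vanishes. With $\tau_k=|u^k|/|b^k|$, we obtain
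$$\tau_{k+1}\le C_0\mu_{k+1}+\tfrac12\tau_k,\qquad\Big|\frac{b^{k+1}}{b^k}-1\Big|\le2\tau_{k+1}+\tau_k.\tag{15}$$
Summing the first inequality gives, for $l>k$,
$$\sum_{m=k}^l\tau_m\le2\tau_k+2C_0\sum_{m=k+1}^l\mu_m.\tag{16}$$

Assume now, for a contradiction, that $(x^k)$ converges. By (3) its limit is critical, so it equals $(0,0,z^*)$ for some $z^*$. Then $\mu_k\to0$ and $\tau_k\to0$, and (13) gives $|v^k|=o(|u^k|)$.

If $\sum\tau_k$ were finite, the product of the nonzero numbers $b^{k+1}/b^k$ would have a nonzero limit, by (15). Since $b^k\to0$, the sum is infinite, and (16) gives $\sum\mu_k=\infty$.

*Step 3: the direction $\hat b^k$ tends to $z^*$.* By (8), the $z$-gradient at $x^m$ of the first term of (9) is $o(|u^m|)$, hence $o(\tau_m)$. The optimality condition in $z$ is therefore
$$z^m-z^{m-1}=-\frac{2\varepsilon\mu_m}{\beta_2^{m-1}}(z^m-\hat b^m)+o(\tau_m).\tag{17}$$
Fix $\delta>0$. Given $k$, let $l$ be the first index with $\sum_{m=k+1}^l\mu_m\ge\delta$. For large $k$, this sum is at most $2\delta$ and $\tau_k\le\delta$. By (15) and (16),
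$$\sum_{m=k}^l\tau_m\le C\delta,\qquad|\hat b^m-\hat b^k|\le C\delta\quad(k\le m\le l),$$
with $C$ independent of $\delta$. Put $\Lambda=\sum_{m=k+1}^l2\varepsilon\mu_m/\beta_2^{m-1}\ge2\varepsilon\delta/\overline\beta$. Summing (17), we find, as $k\to\infty$,
$$\big|z^l-z^k+\Lambda(z^*-\hat b^k)\big|\le\Lambda\big(C\delta+o(1)\big)+o(1).$$
Since $z^l-z^k\to0$, division by $\Lambda$ gives $\limsup_k|z^*-\hat b^k|\le C\delta$. As $\delta$ is arbitrary, $\hat b^k\to z^*$. In particular $|z^*|=1$.

*Step 4: the steps of $b^k$ have a different direction.* Consider the unit vector
$$e=\frac{2\varepsilon i-\sqrt{1+4\varepsilon}}{1+2\varepsilon}\,z^*,$$
which differs from $-z^*$. Let $J=\{k\ge1:|u^k|\ge|v^{k-1}|\}$. For $k\in J$ we have $u^k\ne0$, since otherwise (12) would force $b^k=0$.

For such $k$, write (12) at index $k-1$ and divide it by $\psi_k=\psi(\nu(u^k,iz^k))$. The right-hand side becomes at most $2\overline\beta|u^k|/\psi(|u^k|)$ in modulus, and this tends to $0$ by P2. Thus, along $J$,
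$$\nabla_u\nu(u^k,iz^k)+\frac{g_k}{\psi_k}\nabla_u\nu(b^k,z^k)\to0.$$
By Step 3 and (7), $\nabla_u\nu(b^k,z^k)\to z^*$. So $(\hat u^k,g_k/\psi_k)_{k\in J}$ is bounded, and each of its cluster points $(e',t)$ satisfies
$$(1+2\varepsilon)e'-2\varepsilon iz^*+tz^*=0,\qquad|e'|=1,\qquad t\ge0.$$
This forces $e'=e$. For $k\notin J$ we have $|u^k|<|v^{k-1}|=o(|u^{k-1}|)$. In both cases,
$$b^k-b^{k-1}=u^k-v^{k-1}=|u^k|e+o\big(|u^k|+|u^{k-1}|\big).\tag{18}$$

Sum (18) from $k+1$ to $l$. Since $(b^l)$ is bounded, $\ell_k=\sum_{m>k}|u^m|$ is finite. Letting $l\to\infty$ and using $|u^k|\le|b^k|$, we obtain
$$-b^k=\ell_ke+o(\ell_k+|b^k|).$$
Hence $\hat b^k\to-e\ne z^*$, which contradicts Step 3. □

### 3.3 Hölder gradients and general moduli

**Theorem 3.4** (Convex counterexample at the threshold)**.** *Let $0<\alpha<1$. There is a convex coercive function $Q\in C^{1,\alpha}$ on $\mathbb R^2\times\mathbb R^4$, with Łojasiewicz exponent $2\alpha/(1+\alpha)$, for which the conclusion of Lemma 3.3 holds. It is semi-algebraic when $\alpha$ is rational.*

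*Proof.* Take $\psi(t)=t^\alpha$ and $g(t)=t^{2\alpha/(1-\alpha)}$. Then P1 holds with $\sigma=\alpha$, P2 is clear, and P3 is an equality. Both functions are locally $\alpha$-Hölder. The inverses $\Psi^{-1}(s)$ and $\Phi^{-1}(s)$ are multiples of $s^{1/(1+\alpha)}$ and $s^{(1-\alpha)/(1+\alpha)}$. Lemma 3.2(b) thus gives the exponent $1-\frac{1-\alpha}{1+\alpha}=\frac{2\alpha}{1+\alpha}$. For rational $\alpha$, all the functions in (9) and (10) are semi-algebraic. □

**Theorem 3.5** (Necessity of the Lipschitz condition)**.** *Let $\omega$ be a modulus with $\omega(t)/t\to\infty$ as $t\downarrow0$. There is a convex coercive KL function $Q\in C^{1,\omega}$ on $\mathbb R^2\times\mathbb R^4$ for which the conclusion of Lemma 3.3 holds.*

*Proof.* Define
$$\psi(t)=\inf_{\lambda\ge1}\lambda^{-1/2}\big(\omega(\lambda t)+\lambda t\big).$$
This function is concave and nondecreasing, and $t\le\psi(t)\le\omega(t)+t$. Hence $|\psi(t)-\psi(s)|\le\psi(|t-s|)\le C\omega(|t-s|)$ on bounded intervals. The quotient $\psi(t)/\sqrt t=\inf_{s\ge t}(\omega(s)+s)/\sqrt s$ is nondecreasing. For $R\ge1$, separating the cases $\lambda\ge R^2$ and $\lambda\le R^2$ gives
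$$\frac{\psi(t)}t\ge\min\Big\{R,\frac{\omega(R^2t)}{R^2t}\Big\},$$
which proves P2.

For $t>0$, let $m(t)=\sup\{y\in(0,1]:\psi(y)\ge y/t^2\}$. This function is positive and nondecreasing. Its primitive $g(t)=\int_0^tm(s)\,ds$ is convex and $1$-Lipschitz, so P1 holds with $\sigma=1/2$. For $t\le1$ we have $t^2g(t)\le m(t)$. Since $\psi(y)/y$ is nonincreasing, $\psi(t^2g(t))\ge g(t)$, which is P3. Lemmas 3.2 and 3.3 apply. □

**Remark 3.6.** (a) By concavity, a modulus either satisfies the hypothesis of Theorem 3.5 or is $O(t)$. In the second case, bounded exact sequences converge for all KL functions that are bounded below [3].

(b) For $\alpha=1/2$, the function of Theorem 3.4 is given, in the region visited by the iterates, by
$$\tfrac23\,\nu(b-a,iz)^{3/2}+\tfrac13\,\nu(b,z)^3.$$

(c) For irrational $\alpha$, Theorem 3.4 applied to a rational $\alpha'\in(\alpha,1)$ gives a convex semi-algebraic counterexample of class $C^{1,\alpha}$, with exponent $2\alpha'/(1+\alpha')$.

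## 4 Nonconvex counterexamples: three blocks, or relative errors

Here $p\in\{2,3\}$, each block is a point of $\mathbb C$, and block indices are taken modulo $p$. The points will line up along a spiral, and at each update the rear point will jump to the front. With three blocks, the objective will depend essentially on the middle point alone.

### 4.1 Construction of the coupling

Fix $\alpha\in(0,1)$ and $\overline\beta>0$. Put $N=1/(1-\alpha)$, $K=8\overline\beta+3$, and
$$\rho(w)=(|w|-1)_+,\qquad s(w)=\rho(w)^N,\qquad T(w)=w+\big(i-K\rho(w)\big)s(w)\hat w.$$
The function $s$ is convex. It is $C^{1,\alpha}$ because $N-1\ge\alpha$. For $|w|>1$ we have $s/\rho=s^\alpha$ and $\nabla s=Ns^\alpha\hat w$.

Define the convex $C^{1,\alpha}$ function
$$H(x)=\frac1p\sum_js(x_j)+2N\sum_j|x_{j+1}-x_j|^{1+\alpha}.$$
When $|x_j|>1$, put
$$G_j(x)=s(x_j)+|x_{j+1}-T(x_j)|^{1+\alpha},\qquad\xi_j^+=\frac{x_{j+1}-x_j}{is(x_j)\hat x_j},\qquad\xi_j^-=\frac{x_j-x_{j-1}}{is(x_j)\hat x_j}.$$
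Let $\vartheta:[0,\infty)\to[0,1]$ be $C^2$ and semi-algebraic, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a small $r>0$, set
$$\chi_j(x)=\vartheta\big(\rho(x_j)/r\big)\,\vartheta\big(10|\xi_j^+-1|\big)\,\vartheta\big(10|\xi_j^--1|\big).$$
*For $p=2$, the last factor and all conditions on $\xi_j^-$ below are omitted.* Finally, let $R_j=\chi_j(G_j-H)$ when $|x_j|>1$, let $R_j=0$ otherwise, and define
$$Q=H+\sum_jR_j.\tag{19}$$
This function is invariant under cyclic permutations of the blocks. It is semi-algebraic when $\alpha$ is rational.

In this section, $O(\cdot)$ and $o(\cdot)$ refer to $r\to0$. They are uniform in the points considered and depend only on $\alpha$, $\overline\beta$ and $\vartheta$.

The function $R_j$ vanishes outside
$$W_j=\{0<\rho(x_j)\le2r,\ |\xi_j^\pm-1|\le1/5\}.$$
These sets are disjoint for small $r$. For $p=3$ and $x\in W_j$, the side of the triangle opposite to $x_j$ is strictly the longest. For $p=2$, the vector $x_2-x_1$ makes an angle at most $\arcsin(1/5)$ with $i\hat x_1$ on $W_1$, and with $-i\hat x_2$ on $W_2$, while $\hat x_1-\hat x_2=o(1)$ on both sets.

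Thus $Q$ is a convex combination of $G_j$ and $H$ on $W_j$, and equals $H$ outside these bounded sets. In particular, $Q$ is nonnegative and coercive.

**Lemma 4.1.** *For $r$ small enough, $Q\in C^{1,\alpha}$, all its critical points are global minimizers, and it has Łojasiewicz exponent $\alpha$.*

*Proof.* Fix $x\in W_j$, and write $s=s(x_j)$, $\rho=\rho(x_j)$. Since $s/\rho=o(1)$, every $y\in B(x,s)$ satisfies $\rho(y_m)=\rho(1+o(1))$ for all $m$. On this ball, the first two derivatives of $y\mapsto s(y_j)$ and of $y\mapsto T(y_j)-y_j$ are $O(s/\rho)$ and $O(s/\rho^2)$, respectively. It follows that, on $B(x,s)$,
$$\nabla\chi_j=O(s^{-1}),\quad\nabla^2\chi_j=O(s^{-2}),\quad G_j-H=O(s^{1+\alpha}),\quad\nabla(G_j-H)=O(s^\alpha).\tag{20}$$

Denote by $[\cdot]_\alpha$ the Hölder seminorm on this ball. A map with Lipschitz constant $O(s^{\alpha-1})$ has seminorm $O(1)$ there. Since the gradient of $|\cdot|^{1+\alpha}$ is $\alpha$-Hölder and $s/\rho^2\le1/s$, the chain rule gives $[\nabla(G_j-H)]_\alpha=O(1)$. The product rule and (20) then give
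$$R_j=O(s^{1+\alpha}),\qquad\nabla R_j=O(s^\alpha),\qquad[\nabla R_j]_\alpha=O(1).\tag{21}$$

The closure of $W_j$ adds only points of the circle $\Gamma=\{(w,\dots,w):|w|=1\}$. By (21), $R_j$ is differentiable at these points, with zero gradient. So $\nabla R_j=0$ outside $W_j$.

Now take $x\in W_j$ and any $y$. If $y\in W_j$, label the points so that $s(y_j)\le s(x_j)$. When $\|x-y\|<s(x_j)$, use the third bound in (21). Otherwise use the second. In both cases $\|\nabla R_j(x)-\nabla R_j(y)\|\le C\|x-y\|^\alpha$. Hence $Q\in C^{1,\alpha}$.

We turn to the Łojasiewicz inequality. At $x\in W_j$, differentiate in the direction $V=(\hat x_j,\dots,\hat x_j)$. This leaves $\hat x_j$ and the differences $x_{m+1}-x_m$ unchanged. We find
$$\partial_VH=Ns^\alpha(1+o(1)),\qquad\partial_VG_j=Ns^\alpha+O(s^{2\alpha}),\qquad\partial_V\chi_j=O(1/\rho).$$
By (20), $(G_j-H)\partial_V\chi_j=O(s^{2\alpha})$. Hence $\partial_VQ=Ns^\alpha(1+o(1))$, while $Q=s(1+o(1))$. This proves $\|\nabla Q\|\ge cQ^\alpha>0$ on $W_j$.

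Outside the sets $W_j$ we have $Q=H$ and $\nabla Q=\nabla H$. The critical points of the convex function $H$ form its zero set $Z=\{(w,\dots,w):|w|\le1\}$. Where $H\le1$,
$$\operatorname{dist}(x,Z)\le C\big(H^{1/N}+H^{1/(1+\alpha)}\big)\le CH^{1-\alpha}.$$
Convexity gives $H\le\|\nabla H\|\operatorname{dist}(x,Z)$, and so $\|\nabla H\|\ge cH^\alpha$ there. □

### 4.2 Spiraling sequences

Call a pair $(w,w')$ *admissible* if
$$0<\rho(w)<r,\qquad|w'-T(w)|<\rho(w)s(w).$$
For such a pair, write $\rho=\rho(w)$ and $s=s(w)$. Since $T(w)=(1+\rho-K\rho s+is)\hat w$ and $s\le\rho$, we have, for small $r$,
$$0<\rho\big(1-(K+1)s\big)\le\rho(w')\le\rho\big(1-(K-2)s\big).\tag{22}$$
As $N\ge1$, this implies the first of the following estimates. The other two follow from the definition of $T$:
$$s(w')\le s-(K-2)s^2,\qquad w'-w=is\hat w(1+o(1)),\qquad\arg(w'/w)=s(1+o(1)).\tag{23}$$

**Lemma 4.2.** *Let $r$ be small. If all pairs $(w_m,w_{m+1})$ are admissible, then the set of cluster points of $x^k=(w_{pk},\dots,w_{pk+p-1})$ is the circle $\Gamma$.*

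*Proof.* The upper bound in (22) gives $\rho(w_m)\downarrow0$. The lower bound then forces $\sum s(w_m)=\infty$. By (23), the argument of $w_m$ increases to infinity, with increments tending to zero. □

**Lemma 4.3.** *Let $p=3$ and let $r$ be small. Suppose that $(w_0,w_1)$ and $(w_1,w_2)$ are admissible, and that $0<\beta\le\overline\beta$. If $w_3$ minimizes*
$$u\mapsto Q(u,w_1,w_2)+\tfrac\beta2|u-w_0|^2,$$
*then $(w_2,w_3)$ is admissible.*

*Proof.* Write $s=s(w_2)$ and $\rho=\rho(w_2)\in(0,r)$. By (22) and (23), each of $w_1-w_0$, $w_2-w_1$ and $T(w_2)-w_2$ equals $is\hat w_2(1+o(1))$. If $|u-T(w_2)|\le s/20$, then $\chi_3(u,w_1,w_2)=1$, and
$$Q(u,w_1,w_2)=s+|u-T(w_2)|^{1+\alpha}.\tag{24}$$
Put $x=(w_3,w_1,w_2)$. We compare $w_3$ with $T(w_2)$, which lies within $4s$ of $w_0$. By (23) and the choice of $K$,
$$Q(x)\le s+8\overline\beta s^2<s(w_1).\tag{25}$$

Let $d$ be the longest side of the triangle $x$. Then $d\ge|w_2-w_1|\ge s(w_1)/2$. By convexity of the function $s$,
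$$H(x)\ge s(w_1)-Ns(w_1)^\alpha d+2Nd^{1+\alpha}\ge s(w_1).$$
We also have $G_2(x)\ge s(w_1)$. Moreover $x\notin W_1$. Indeed, on $W_1$ the vector $x_2-x_3$ makes an angle at most $\arcsin(1/5)$ with $i\hat x_1=i\hat x_3+o(1)$. Here $x_2-x_3=w_1-w_2$ has direction $-i\hat x_3+o(1)$.

In view of (25), we must have $x\in W_3$. Since $Q(x)<H(x)$, it follows that $G_3(x)\le Q(x)$. Therefore
$$|w_3-T(w_2)|\le(8\overline\beta s^2)^{1/(1+\alpha)}=o(s).$$
So (24) holds near $w_3$, and the optimality condition gives
$$(1+\alpha)|w_3-T(w_2)|^\alpha=\beta|w_3-w_0|\le4\overline\beta s.$$
Thus $|w_3-T(w_2)|=O(s^{1/\alpha})$. Since $\rho s=s^{2-\alpha}$ and $1/\alpha>2-\alpha$, this quantity is $o(\rho s)$. □

**Theorem 4.4** (Nonconvergence at $\theta=\alpha$)**.** *Let $0<\alpha<1$, $\overline\beta>0$ and $p\in\{2,3\}$. There is a coercive function $Q\in C^{1,\alpha}$ on $(\mathbb R^2)^p$, with Łojasiewicz exponent $\alpha$ and semi-algebraic when $\alpha$ is rational, such that the following holds.*

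(a) *If $p=3$, there is a nonempty open set of starting points from which every exact sequence with scalar parameters at most $\overline\beta$ is bounded and has a circle as its set of cluster points.*

(b) *If $p=2$, there is a bounded sequence satisfying* (2) *with $c_1=\overline\beta$, and* (3) *with every $c_2>0$, whose set of cluster points is a circle.*

*Proof.* Take $Q$ as in (19) with $r$ small, and use Lemma 4.1.

(a) The triples $(w_0,w_1,w_2)$ for which $(w_0,w_1)$ and $(w_1,w_2)$ are admissible form an open set. It contains $(w,T(w),T^2(w))$ whenever $0<\rho(w)<r$. Start from such a triple. By Lemma 4.3 and cyclic symmetry, the successive block updates $w_3,w_4,\dots$ make every pair $(w_m,w_{m+1})$ admissible. Lemma 4.2 applies.

(b) Choose $w_0$ with $0<\rho(w_0)<r$. Put $w_{m+1}=T(w_m)$ and $x^k=(w_{2k},w_{2k+1})$. Near a point with $x_j=w_m$ and $x_{j+1}=w_{m+1}$, we have $Q=G_j$. At that point, $Q=s(w_m)$ and $\nabla_{j+1}Q=0$.

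The partial gradient in the block just updated thus always vanishes, which gives (3). By (23), replacing $w_m$ by $w_{m+2}$ decreases $Q$ by at least $8\overline\beta s(w_m)^2$, while $|w_{m+2}-w_m|^2\le5s(w_m)^2$. This gives (2), and Lemma 4.2 applies again. □

**Remark 4.5.** Further blocks can be added to the examples of Theorems 3.4 and 4.4 through separate terms $\|x_j\|^{1+\alpha}$. These terms are convex, coercive and $C^{1,\alpha}$, with exponent $\alpha/(1+\alpha)$. They preserve the stated Łojasiewicz exponents and do not affect the motion of the original blocks. Together with Theorem 2.3, this proves every entry of the table in the introduction, including failure at equality.

## 5 Conclusion

For the regularized Gauss-Seidel method, convexity, semi-algebraicity and continuous differentiability together do not ensure the convergence of bounded sequences. Among concave moduli for the gradient of the coupling, only the Lipschitz one gives a theorem valid for all KL functions. For Hölder gradients, convergence is restored by a bound on the Łojasiewicz exponent. The optimal bound depends on convexity, on the number of blocks, and on whether the subproblems are solved exactly.

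We have not determined the smallest dimension in which these phenomena occur. The corresponding thresholds for linearized block methods with backtracking are also left open.
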